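# Near-Optimal Incentivized Exploration for Multi-Armed Bandits under Upward Reward Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $K$-armed bandit problem in which myopic players are paid to explore, and a payment $x$ inflates their feedback by up to $lx$. The known regret guarantees are multiplied by a factor that grows with $l$. We give an anytime algorithm that does not know $l$ and has worst-case regret $O(\sqrt{KT\log T}+lK\log(1+l))$ and compensation $O(\sqrt{KT\log T})$. If feedback lies in $[0,1]$, its regret is $O(\sqrt{KT\log T})$ under arbitrary upward drift of paid feedback. Both regret bounds are optimal up to logarithmic factors. The same algorithm reduces the $\log T$ coefficients in the regret and compensation bounds of incentivized UCB by a factor of 16, and the new regret constant is best possible.

## 1 Introduction

The multi-armed bandit (MAB) problem describes a learner who must try uncertain options in order to find the best one. On a rating platform, the learner (the principal) depends on customers (the players) to do the trying. A customer prefers the product with the highest rating, so a good product with a few unlucky reviews may never be chosen again.

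Incentivized exploration addresses this by paying a player the difference between the top rating and the rating of the arm to be explored (Frazier et al. 2014; Wang and Huang 2018). Liu et al. (2020) observed that payment also inflates the player's report. For a drift that is $l$-Lipschitz in the payment, their Theorem 1 bounds the regret and compensation of incentivized UCB, with leading terms

$$\sum_{i\ge2}\frac{8(l+1)^2\log T}{\Delta_i}\qquad\text{and}\qquad\sum_{i\ge2}\frac{16(l+1)\log T}{\Delta_i}+\frac{16(l+1)\log T}{\Delta_2}.$$

Here $\Delta_2\le\dots\le\Delta_K$ are the reward gaps. They left lower bounds under drift open, so it was not known whether the factors involving $l$ are necessary.

In this paper, we show that they can be removed from the worst-case rate, although they are unavoidable in the coefficient of $\log T$. Our upper bounds hold for a single algorithm that keeps the same payment rule.

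- **Worst case (Theorem 1).** The regret is $O(\sqrt{KT\log T}+lK\log(1+l))$. For feedback in $[0,1]$, the second term disappears and no Lipschitz condition is needed.
- **Fixed instance (Theorem 2).** The coefficients of $\log T$ are at most $\sum_i(l+1)^2/(2\Delta_i)$ for regret and $\sum_i(l+1)/\Delta_i$ for compensation.
- **Lower bounds (Theorems 3 and 4).** The constant $1/2$ is optimal for every $l$, and the compensation constant is within a factor of 2. The worst-case regret is optimal up to logarithms. Incentivized UCB, in contrast, suffers $\Omega(\min\{T,(l+1)\sqrt{KT\log T}\})$ even with feedback in $[0,1]$.

The algorithm exploits the fact that an arm needs no payment while it is top-rated, and so gives unbiased feedback. Drift can hold a bad arm just below the top indefinitely. Upward drift cannot hold a good arm down. We therefore ration an arm's paid pulls according to the number of unpaid pulls it has earned.

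### Related Work

Wang and Huang (2018) proved logarithmic upper and lower bounds on compensation without drift. We use their method of bounding each payment by a confidence width. Liu et al. (2020) introduced drift and analyzed UCB, $\varepsilon$-Greedy and Thompson Sampling. Chakraborty and Chen (2024) extended the model to non-stationary rewards, and Chakraborty et al. (2025) to metric spaces of arms. These extensions run standard algorithms on drifted feedback. To our knowledge, the bounds for the stationary $K$-armed problem have not been improved.

Work on corrupted or strategic feedback gives regret bounds that grow with the total manipulation (Lykouris, Mirrokni, and Paes Leme 2018; Feng, Parkes, and Xu 2020). Here that total is determined by the algorithm's own payments. Rangi et al. (2022) let the learner request verified rewards, whereas our principal obtains them only from the top-rated arm.

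We also borrow several tools. Comparing challengers with a leader is a familiar design (e.g., Chan 2020). Our confidence level follows Garivier and Cappé (2011) and Lattimore and Szepesvári (2020, Chapter 8). Integrating the tail of the best arm's underestimation comes from the analysis of MOSS (Audibert and Bubeck 2009). Theorem 3 adapts the change of measure of Lai and Robbins (1985).

## 2 Model, Notation, and Algorithm

There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i$. The $h$-th pull of arm $i$ has true reward $X_{i,h}\in[0,1]$. Rewards are independent, and identically distributed within each arm. In the first $K$ rounds each arm is pulled once, without payment or drift.

Before round $t>K$, let $n_i(t)$ be the number of pulls of arm $i$, $\hat\mu_i(t)$ their average true reward, and $B_i(t)$ their total drift. The public *rating* is
$$\bar\mu_i(t)=\hat\mu_i(t)+B_i(t)/n_i(t).$$
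The greedy arm $G_t$ attains $M_t=\max_i\bar\mu_i(t)$, with ties broken by a fixed rule.

The principal selects $I_t$ and pays $x_t=M_t-\bar\mu_{I_t}(t)$. It observes only the sum $r_t+b_t$ of the true reward and the drift. The drift may depend on the past, on $I_t$ and on $r_t$, but not on rewards yet to be drawn. We use two conditions on it.

**Assumption 1.** $b_t\ge0$ always, $b_t=0$ if $x_t=0$, and $b_t\le\lambda$ if $x_t\le1$.

**Assumption 2.** $0\le b_t\le lx_t$.

Assumption 2 implies Assumption 1 with $\lambda=l$. Liu et al. (2020) take $b_t=f_t(x_t)$, where each $f_t$ is non-decreasing and $l$-Lipschitz with $f_t(0)=0$. We call this the *Lipschitz model*; it satisfies Assumption 2. If feedback is confined or projected to $[0,1]$, any upward drift of paid feedback satisfies Assumption 1 with $\lambda=1$.

The regret is $R(T)=\sum_{t\le T}\Delta_{I_t}$, and the compensation is $C(T)=\sum_{K<t\le T}x_t$.

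A pull is *free* if $t\le K$ or $I_t=G_t$, and *paid* otherwise. Let $m_i(t)\ge1$ be the number of free pulls of arm $i$ before round $t$, and $\tilde\mu_i(t)$ their average feedback. The algorithm maintains a clock $N_t$ and uses

$$\beta_t=2\sqrt{\log t},\qquad \eta_t=\frac{\beta_t}{\sqrt{N_t}},\qquad g(t)=\log t+2\log\log t.$$

For $t\ge3$ we have $\beta_t\ge2$ and $0<g(t)\le2\log t$. An arm $i\ne G_t$ is *eligible* if both of the following hold:

$$n_i(t)^2<m_i(t)N_t,\tag{1}$$

$$M_t\le\min\Big\{1,\ \ \bar\mu_i(t)+\sqrt{\frac{g(t)}{2n_i(t)}},\ \ \tilde\mu_i(t)+\frac{\beta_t}{\sqrt{m_i(t)}}\Big\}.\tag{2}$$

Condition (1) is the ration. It implies $n_i(t)<N_t$. Condition (2) says that the arm could still be better than the top rating, and it implies that the payment is at most 1.

> **Algorithm 1: Rationed UCB under Reward Drift**
>
> Pull each arm once and set $N_{K+1}=1$. For $t=K+1,K+2,\dots$:
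>
> 1. *Waiting round.* If $m_{G_t}(t)<N_t$ or $M_t>\tilde\mu_{G_t}(t)+3\eta_t$, select $G_t$.
> 2. *Paid round.* Otherwise, if some arm is eligible, select the eligible arm with the smallest label and pay $x_t$.
> 3. *Quiet round.* Otherwise, select $G_t$.
>
> Set $N_{t+1}=N_t+1/K$ after a quiet round, and $N_{t+1}=N_t$ after any other round.

The clock satisfies $1\le N_t\le(t-1)/K$. If $N_t>1$ and $s$ is the last quiet round before $t$, then $N_t=N_{s+1}$, and hence

$$s\ge KN_t,\qquad N_s\ge N_t/2,\qquad n_{G_s}(t)\ge N_t.\tag{3}$$

## 3 Regret and Compensation Analysis

We first analyze Algorithm 1 in the worst case, then on a fixed instance, and then give lower bounds. Standard facts and deferred proofs are in the supplementary material.

### 3.1 Worst-Case Bounds

**Theorem 1.** *There is an absolute constant $c_0$ such that, under Assumption 1, Algorithm 1 satisfies for every $T>K$*

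$$\mathbb E R(T)\le c_0\Big(\sqrt{KT\log T}+\lambda K\log(1+\lambda)\Big),\qquad C(T)\le2\sqrt{KT\log T}.$$

We begin with the concentration events. Call a round $t>K$ *good* if, for every arm $i$ and all $0\le p<k\le n_i(t)$,

$$\Big|\sum_{h=p+1}^k(X_{i,h}-\mu_i)\Big|\le\beta_t\sqrt{k-p}\qquad\text{and}\qquad|\tilde\mu_i(t)-\mu_i|\le\frac{\beta_t}{\sqrt{m_i(t)}}.$$

Otherwise call it *bad*. By Fact 1 and a union bound over at most $t^3$ events, round $t$ is bad with probability at most $2t^{-5}$.

Let $\sigma$ be the last bad round, with $\sigma=K$ if there is none. Then $\mathbb E\sigma\le K+1$ and $\mathbb E\sigma^2<\infty$. Put $a_i=n_i(\sigma+1)$, so that $1\le a_i\le\sigma-K+1$ and $\sum_ia_i=\sigma$. For $t>\sigma$, nonnegativity of the drift and the rules of the algorithm give

$$M_t\ge\hat\mu_i(t)\ge\mu_i-\beta_t/\sqrt{n_i(t)}\quad\text{for every }i,\tag{4}$$

$$M_t\le\mu_{G_t}+4\eta_t\quad\text{if }t\text{ is paid or quiet},\tag{5}$$

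$$M_t\le\mu_i+\frac{2\beta_t}{\sqrt{m_i(t)}}\le\mu_i+\frac{2\beta_t\sqrt{N_t}}{n_i(t)}\quad\text{if }t\text{ is paid and }I_t=i.\tag{6}$$

For real $s\ge3$, define the non-increasing function

$$V_i(s)=\sup_{n\ge1}\Big(\mu_i-\frac1n\sum_{h\le n}X_{i,h}-\sqrt{\frac{g(s)}{2n}}\Big)^+.$$

Fact 1, followed by integration over $z$, gives

$$\Pr(V_i(s)>z)\le\sum_{n\ge1}e^{-g(s)-2nz^2}\le\frac1{2z^2s\log^2s},\qquad\mathbb EV_i(s)\le\sqrt{2/s}.\tag{7}$$

The first lemma bounds the accumulated drift and shows that the clock advances. The second is a statement about random walks. Both are proved in the supplementary material.

**Lemma 1.** *(a) For every $t>K$ and every arm $i$, $B_i(t)\le3\beta_t\sqrt{N_t}+\lambda+a_i$.*

*(b) If $t\ge4K$ and $\sigma\le\sqrt{Kt}$, then $\eta_t\le\zeta_t:=5\beta_t\sqrt{K/t}+6\lambda K/t$.*

**Lemma 2.** *Let $X_1,X_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$, and let $\alpha>0$. Let $Z$ be the supremum of those $z\in(0,\mu]$ for which some $n\ge0$ satisfies*

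$$1+\max_{0\le k\le n}\sum_{h\le k}(X_h-\mu+z)\le\alpha(n+1),\tag{8}$$

*with $\sup\emptyset=0$. Then $\Pr(Z\ge z)\le2\alpha/z$ for every $z>0$.*

The next lemma is the main step. If the ration excludes an arm whose mean is above the top rating, then the arm's true rewards satisfy an inequality of the form (8), whatever the drift has done.

**Lemma 3.** *Let $s>\sigma$ be quiet, and suppose $\mu_i-M_s>V_i(s)$. Write $n=n_i(s)$ and $m=m_i(s)$. Then $n^2\ge mN_s$, and*

$$1+\max_{a_i\le k\le n}\ \sum_{h=a_i+1}^k(X_{i,h}-M_s)\le8a_i^2\eta_s\,(n-a_i+1).$$

*Proof.* The first and third terms of the minimum in (2) are at least $\mu_i$, and the second is at least $\mu_i-V_i(s)$. So (2) holds. If $i\ne G_s$, then (1) must fail, because the round is quiet. If $i=G_s$, then $n\ge m\ge N_s$. In either case $n^2\ge mN_s$.

Let $S_k=\sum_{h\le k}(X_{i,h}-M_s)$ and fix $k\in[a_i,n]$. If none of the pulls $a_i+1,\dots,k$ of arm $i$ is paid, put $p=a_i$.

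Otherwise, let pull $p+1$ be the last paid one among them, made in round $v\in(\sigma,s)$. Arm $G_v$ had at least $N_v$ pulls by then. Applying (5) at $v$, and (4) at $s$ to arm $G_v$, gives $M_v-M_s\le5\beta_s/\sqrt{N_v}$. Also $\hat\mu_i(v)\le M_v$, and $p<\sqrt{mN_v}$ by (1). Therefore

$$S_p=p(\hat\mu_i(v)-M_s)\le5\beta_s\sqrt m.$$

Since $M_s\le1$, we have $S_{a_i}\ge-a_i$. Thus in both cases $S_p-S_{a_i}\le5\beta_s\sqrt m+a_i$.

At most one of the pulls $p+1,\dots,k$ is paid, and these pulls do not include the initial free pull. Hence $k-p\le m$. By (4), $\mu_i-M_s\le\beta_s/\sqrt m$. Since round $s$ is good,

$$S_k-S_p\le\beta_s\sqrt m+m(\mu_i-M_s)\le2\beta_s\sqrt m.$$

Adding the two estimates and using $\beta_s\ge2$ and $n^2\ge mN_s$, we obtain

$$1+S_k-S_{a_i}\le1+a_i+7\beta_s\sqrt m\le8a_i\beta_s\sqrt m\le8a_i\eta_sn.$$

Finally, $n\le a_i(n-a_i+1)$. ∎

The tail in Lemma 2 is too heavy to integrate without losing a logarithm. We avoid the loss by using the two best arms together.

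**Lemma 4.** *For fixed $t>K$ and $\nu\ge1$, let $W_t(\nu)$ be the largest value of $\Delta_{G_s}$ over quiet rounds $s\in(\sigma,t]$ with $N_s\ge\nu$, or $0$ if there is no such round. Then $\mathbb EW_t(\nu)\le260\beta_t/\sqrt\nu$.*

*Proof.* Put $\gamma=\beta_t/\sqrt\nu$ and $A=4\gamma+V_1(2\nu+1)+V_2(2\nu+1)$. By (7), $\mathbb EA\le5\gamma$.

For each integer $v\ge K$, let $Z_i^v$ be the variable of Lemma 2 for the rewards of arm $i$ that are unused after round $v$, with $\alpha_v=8(v-K+1)^2\gamma$. Define

$$D_v=2\Delta_2\,\mathbb I(Z_1^v\ge\Delta_2/2)+4\min\{Z_1^v,Z_2^v\}.$$

We claim that $W_t(\nu)\le4A+D_\sigma$. Take a round $s$ as in the statement and let $j=G_s$. Then $s\ge2\nu+1$ and $\eta_s\le\gamma$. Lemma 3 gives $\mu_i-M_s\le V_i(2\nu+1)+Z_i^\sigma$ for $i=1,2$. Together with (5), this yields

$$\Delta_j\le A+Z_1^\sigma,\qquad\Delta_j\le\Delta_2+A+Z_2^\sigma.$$

Suppose $\Delta_j>4A$. Then $j\ne1$ and $Z_1^\sigma\ge3\Delta_j/4\ge\Delta_2/2$. If $\Delta_j\le2\Delta_2$, the first term of $D_\sigma$ is at least $\Delta_j$. Otherwise $Z_2^\sigma\ge\Delta_j/4$, and the second term is at least $\Delta_j$. This proves the claim.

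Now fix $v$ and condition on the history through round $v$, including the true rewards. This history determines whether $v$ is bad. The unused rewards of arms 1 and 2 remain independent i.i.d. sequences. By Lemma 2, the conditional mean of $D_v$ is at most

$$8\alpha_v+4\int_0^\infty\min\{1,(2\alpha_v/z)^2\}\,dz=24\alpha_v.$$

Since $D_\sigma\le D_K+\sum_{v>K}\mathbb I(v\text{ is bad})D_v$, we conclude that

$$\mathbb ED_\sigma\le192\gamma\Big(1+\sum_{v\ge3}2v^{-3}\Big)\le240\gamma.\qquad∎$$

*Proof of Theorem 1.* Fix $t\in(K,T]$ with $\zeta_t\le1$, which implies $t\ge100K$. Let $E_t=\{\sigma\le K/\zeta_t\}$. By Markov's inequality, $\Pr(E_t^c)\le2\zeta_t$. Let $W_t=W_t(\beta_t^2/(2\zeta_t^2))$, so that $\mathbb EW_t\le368\zeta_t$ by Lemma 4.

On $E_t$ we have $\sigma\le\sqrt{Kt}$, so Lemma 1(b) gives $N_t\ge\beta_t^2/\zeta_t^2\ge4$. By (3), the last quiet round $s<t$ satisfies $s\ge KN_t>\sigma$ and $\Delta_{G_s}\le W_t$. Applying (4) to arm $G_s$ gives

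$$M_t\ge\mu_1-W_t-\zeta_t.\tag{9}$$

Let $i=I_t$ and $H_i=4\beta_T\sqrt{T/K}+\lambda+a_i$. On $E_t$ we also have

$$M_t\le\mu_i+\zeta_t+H_i/n_i(t).\tag{10}$$

For a paid round this follows from (6). For a free pull, $M_t\le\mu_i+\beta_t/\sqrt{n_i(t)}+B_i(t)/n_i(t)$. Then (10) follows from Lemma 1(a) and the inequality $\beta_t/\sqrt n\le\eta_t+\beta_t\sqrt{N_t}/n$.

By (9) and (10), either $\Delta_i\le2W_t+4\zeta_t$ or $n_i(t)\le2H_i/\Delta_i$. Rounds of the second kind cost at most $2H_i$ in total for arm $i$. A round with $\zeta_t>1$ costs at most $\zeta_t$. Hence

$$\mathbb ER(T)\le K+2\sum_i\mathbb EH_i+742\sum_{t=K+1}^T\zeta_t.$$

Here $\sum_i\mathbb EH_i\le4\beta_T\sqrt{KT}+\lambda K+K+1$. For $t>(1+\lambda)^2K$ we have $\lambda K/t\le\sqrt{K/t}$, so

$$\sum_{t=K+1}^T\zeta_t\le(10\beta_T+12)\sqrt{KT}+12\lambda K\log(1+\lambda).$$

The regret bound follows, using $\lambda\le2+\lambda\log(1+\lambda)$ and $K\le\sqrt{KT}$.

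For the compensation, (2) bounds a payment for arm $i$ by $\sqrt{g(T)/(2n_i(t))}$. The total paid for arm $i$ is therefore

$$C_i(T)\le\sqrt{2g(T)\,n_i(T+1)}.\tag{11}$$

By Cauchy–Schwarz, $C(T)\le\sqrt{2g(T)KT}\le2\sqrt{KT\log T}$. ∎

### 3.2 Gap-Dependent Bounds

On a fixed instance, the ration delays the best arm only for a time of finite expectation. After that, drift can shrink a gap $\Delta_i$ only to about $\Delta_i/(l+1)$.

**Theorem 2.** *Under Assumption 2, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le\sum_{i=2}^K\frac{(l+1)^2}{2\Delta_i},\qquad\limsup_{T\to\infty}\frac{\mathbb EC(T)}{\log T}\le\sum_{i=2}^K\frac{l+1}{\Delta_i}.$$

*Proof.* Fix $0<\varepsilon<\Delta_2/(5(l+1))$. By Lemma 1(b), there is a constant $t_0$ such that every $t\ge\max\{t_0,\sigma^2\}$ satisfies

$$N_t\ge t/(36K),\qquad4\eta_t\le\varepsilon,\qquad\beta_tN_t^{-1/4}\le\varepsilon.$$

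Let $\tau_0$ be the first such integer $t$ with $V_1(t)\le\varepsilon$, and put $\tau=36\tau_0$. The tail bound in (7) is summable in $s$ and $\mathbb E\sigma^2<\infty$, so $\mathbb E\tau<\infty$.

*Step 1: the top rating.* Let $s\ge\tau_0$ be quiet. If $\mu_1-M_s>\varepsilon$, Lemma 3 gives $n_1(s)\ge\sqrt{N_s}$. Then (4) gives $\mu_1-M_s\le\varepsilon$, a contradiction. Using (5), we get $\mu_1-\varepsilon\le M_s\le\mu_{G_s}+\varepsilon$, which forces $G_s=1$.

For $t>\tau$, (3) shows that the last quiet round comes after $\tau_0$, and therefore $n_1(t)\ge N_t$. So arm 1 is never paid after $\tau$. By (4) and (5), for all $t>\tau$,

$$M_t\ge\mu_1-\varepsilon,\qquad\text{and}\qquad M_t\le\mu_1+\varepsilon\ \text{ if }t\text{ is paid}.\tag{12}$$

*Step 2: a suboptimal rating.* Fix $i\ge2$, and put $\delta=\Delta_i/(l+1)$ and $y=\mu_1-\delta=\mu_i+l\delta$. If arm $i$ is pulled after $\tau$ at a rating above $y+\varepsilon$, then by (12) its payment is at most $\delta$. Its feedback is then at most $y+(r_t-\mu_i)$.

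Let $\rho_i$ be the largest $n$ such that $\sum_{h=k+1}^n(X_{i,h}-\mu_i)>\varepsilon n$ for some $0\le k<n$, or $0$ if there is none. For a given $n$ this event has probability at most $ne^{-2\varepsilon^2n}$, so $\mathbb E\rho_i<\infty$.

Take $t>\tau$ with $n=n_i(t)>\rho_i+(l+1)\tau/\varepsilon$. Let pull $k\le n$ be the last pull of arm $i$ that was made either by round $\tau$ or at a rating of at most $y+\varepsilon$. Each feedback is at most $l+1$, so in either case the first $k$ feedbacks sum to at most $k(y+\varepsilon)+(l+1)\tau$. The remaining ones sum to at most $(n-k)y+\varepsilon n$. Hence $\bar\mu_i(t)\le y+3\varepsilon$.

*Step 3: counting pulls.* Whenever arm $i$ is selected, whether paid or free, $\bar\mu_i(t)+\sqrt{g(t)/(2n_i(t))}\ge M_t$. Step 2 and (12) therefore give

$$n_i(T+1)\le\frac{g(T)}{2(\delta-4\varepsilon)^2}+\rho_i+\frac{(l+1)\tau}{\varepsilon}+1.$$

Take expectations, divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\to0$. This gives $\limsup\mathbb En_i(T+1)/\log T\le1/(2\delta^2)$, and hence the regret bound.

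By (11) and Jensen's inequality, $\limsup\mathbb EC_i(T)/\log T\le1/\delta$. Arm 1 receives at most $\tau$ in total. ∎

### 3.3 Lower Bounds

Call a policy *consistent* if it does not use the horizon and $\mathbb ER(T)=o(T^a)$ for every $a>0$ on every instance of the Lipschitz model with constant $l$. The policy may be randomized and may know $l$.

**Theorem 3.** *Let $K\ge2$, $l\ge0$, $0<\Delta<1/2$ and $0<c<1-2\Delta$. There is an instance of the Lipschitz model, with all gaps equal to $\Delta$ and all feedback in $[0,1]$, on which every consistent policy satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ge c\,(K-1)\frac{(l+1)^2}{2\Delta},\qquad\liminf_{T\to\infty}\frac{\mathbb EC(T)}{\log T}\ge c\,(K-1)\frac{l+1}{2\Delta}.$$

*Proof.* *Step 1: the instance.* Let $\delta=\Delta/(l+1)$, take $d\in(0,\delta)$, and set $b=ld$ and $f(x)=l\min\{x,d\}$.

For small $w>0$, consider mixtures of the uniform laws on $[b,b+w]$ and $[1-w,1]$. Let $P$ be the mixture with mean $1/2-\Delta+b$, and $P'$ the mixture with mean $1/2+w$. Let $U$ be uniform on $[0,1]$. Put $Q=(1-w)P'+wU$, which has mean above $1/2$, and $\kappa=\mathrm{KL}(P,Q)$.

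As $w\to0$, the weights that $P$ and $P'$ put on the upper interval tend to $u=\frac{1/2-\Delta}{1-b}$ and $v=\frac{1/2-b}{1-b}$, where $u<v\le1/2$. Since $\kappa\le\mathrm{KL}(P,P')-\log(1-w)$,

$$\limsup_{w\to0}\kappa\le\int_u^v\frac{z-u}{z(1-z)}\,dz\le\frac{(v-u)^2}{2u(1-u)}\le\frac{2(\Delta-b)^2}{1-2\Delta}.$$

As $d\to\delta$ we have $\Delta-b\to\delta$. We can therefore fix $d$ and $w$ so that $\kappa\le2d\delta/c$.

Arm 1 always yields $1/2$. Every other arm has the law $P$ shifted down by $b$. The drift function is $f$ in all rounds.

*Step 2: the drift eventually saturates.* Each arm $i\ge2$ is pulled infinitely often almost surely. Otherwise, for some $k$, it is pulled at most $k$ times with positive probability. This event depends on arm $i$ only through its first $k$ rewards, whose law is absolutely continuous with respect to $Q^{\otimes k}$. So the event keeps positive probability when the law of arm $i$ is replaced by $Q$. That gives linear regret and contradicts consistency.

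Consequently $\limsup_t\bar\mu_i(t)\le1/2-\Delta+b<1/2-d$, while $\bar\mu_1(t)\ge1/2$ always. Fix $\varepsilon\in(0,1/3)$. There is a $t_1\ge K$ such that, for all $T$, the event

$$A_T=\{\bar\mu_1(t)\ge\bar\mu_j(t)+d\ \text{ for all }j\ge2\text{ and }t_1<t\le T\}$$

has probability at least $1-\varepsilon$. On $A_T$, after round $t_1$, arm 1 is free, and every other pull has payment at least $d$ and drift exactly $b$.

*Step 3: change of measure.* Let $L=(1-3\varepsilon)\log T/\kappa$, and for $i\ge2$ let

$$F_i=A_T\cap\Big\{\sum_{j\ge2}n_j(T+1)\le(K-1)L,\quad n_i(T+1)\le L\Big\}.$$

Define an alternative instance, with law $\Pr_i$, as follows.

- Arm 1 is unchanged, and arm $i$ has law $Q$, so arm $i$ is optimal.
- The other arms have law $(1-w')P+w'U$, where $-\log(1-w')=\varepsilon\kappa/K$.
- The drift function is $f$ through round $t_1$ and zero afterwards.

On $F_i$, consider the log-likelihood ratio of the observed history, original against alternative. Pulls of arm 1 contribute zero. The first $t_1$ rounds contribute at most a constant. Later pulls of arms $j\notin\{1,i\}$ contribute at most $\varepsilon\kappa/K$ each, and so at most $\varepsilon\log T$ in total. Later pulls of arm $i$ contribute terms $\log\frac{dP}{dQ}(X_{i,h}+b)$ from a bounded i.i.d. sequence with mean $\kappa$.

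By the strong law of large numbers, the largest of the first $\lfloor L\rfloor$ partial sums of this sequence is $(1+o(1))\kappa L$. So, outside an event of probability $o(1)$, the log-likelihood ratio on $F_i$ is at most $(1-\varepsilon)\log T$. Hence

$$\Pr(F_i)\le o(1)+T^{1-\varepsilon}\,{\Pr}_i\big(n_i(T+1)\le L\big)=o(1),$$

where the last step uses consistency and Markov's inequality.

If the suboptimal arms receive at most $(K-1)L$ pulls, one of them receives at most $L$. Thus, with probability at least $1-\varepsilon-o(1)$, the event $A_T$ holds and there are more than $(K-1)L$ suboptimal pulls. In that case $R(T)\ge\Delta(K-1)L$ and $C(T)\ge d((K-1)L-t_1)$. Let $T\to\infty$ and then $\varepsilon\to0$, and use $\kappa\le2d\delta/c\le2\delta^2/c$. ∎

The last theorem concerns the worst case. Its proof is in the supplementary material.

**Theorem 4.** *Let $T>K$ and $l\ge0$.*

*(a) There is an instance of the Lipschitz model, with feedback in $[0,1]$, on which incentivized UCB, with index $\bar\mu_i(t)+\sqrt{2\log t/n_i(t)}$, has*
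$$R(T)\ge\tfrac1{100}\min\{T,(l+1)\sqrt{KT\log T}\}.$$

*(b) If $K\ge9$, then for every policy there is an instance satisfying Assumption 2 on which*
$$\mathbb ER(T)\ge c_1\min\{T,\sqrt{KT}+lK\},$$
*where $c_1>0$ is an absolute constant.*

### 3.4 Discussion of Results

For $K\ge9$, Theorems 1 and 4(b) show that the minimax regret under Assumption 2 is $\min\{T,\sqrt{KT}+lK\}$ up to logarithmic factors. For feedback in $[0,1]$ it is $\sqrt{KT}$ up to a factor $\sqrt{\log T}$, whatever the value of $l$. Theorem 4(a) shows that no sharper analysis of incentivized UCB can give this rate. At $l=\sqrt{T/K}$ its regret is linear in $T$ on an instance where that of Algorithm 1 is $O(\sqrt{KT\log T})$.

Letting $\Delta\to0$ in Theorem 3 shows that the constant $1/2$ in Theorem 2 cannot be lowered for any $l$. The quadratic dependence on $l$ does not conflict with the bounds that Liu et al. (2020) describe as linear in $l$. Their $\varepsilon$-Greedy policy is tuned with the true gap. Their Thompson Sampling bound involves the smallest separation between drifted ratings, which itself depends on the drift.

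The results have three limitations. The constant $c_0$ is large, and we have not optimized it or run experiments. Theorem 2 is asymptotic, and we do not claim that its lower-order terms improve on those of UCB. The $lK$ lower bound uses drift that reacts to the history and the current reward, so that term might be avoidable when the functions $f_t$ are fixed in advance.

## 4 Conclusion

We have shown that rationing paid pulls by earned free pulls removes the drift parameter from the leading worst-case term of the regret. The same algorithm attains the best possible constant in the $(l+1)^2\log T/\Delta_i$ regret bound, without knowing $l$, the gaps or the horizon. It remains open whether the factor $\sqrt{\log T}$ is needed, and what the exact constant for compensation is.

## Supplementary Material

**Fact 1** (Hoeffding 1963). *If $X_1,\dots,X_n\in[0,1]$ are i.i.d. with mean $\mu$, then $\Pr(\sum_h(X_h-\mu)\ge z)\le e^{-2z^2/n}$ for $z\ge0$, and likewise for the lower tail.*

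Whether a pull is free is decided before its reward is drawn. The free rewards of an arm are therefore an initial segment of an i.i.d. sequence, and Fact 1 applies to them too.

**Fact 2** (Doob's maximal inequality for the backward martingale of averages). *If $\xi_1,\xi_2,\dots\ge0$ are i.i.d. and $\alpha>0$, then $\Pr(\exists h\ge1:\xi_1+\dots+\xi_h\ge h/\alpha)\le\alpha\,\mathbb E\xi_1$.*

**Fact 3** (Auer et al. 2002, proof of Theorem 5.1). *For $T\ge K\ge2$, every policy has expected regret $\Omega(\sqrt{KT})$ on some drift-free Bernoulli instance.*

**Proof of Lemma 1.** (a) If arm $i$ has no paid pull before $t$, then $B_i(t)=0$. Otherwise let $s$ be the round of its last one. Since $x_s\le1$,

$$B_i(t)\le B_i(s)+\lambda\le n_i(s)\big(M_s-\hat\mu_i(s)\big)+\lambda.$$

If $s\le\sigma$, the product is at most $a_i$, because $M_s\le1$. If $s>\sigma$, then (4), (6) and $n_i(s)<N_s$ bound it by $2\beta_s\sqrt{N_s}+\beta_s\sqrt{n_i(s)}\le3\beta_t\sqrt{N_t}$.

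(b) The hypotheses give $\sigma\le t/2$. Every round $s\in(t/2,t]$ is therefore good. It also satisfies $\eta_s\ge\eta_t/\sqrt2$, since $s\ge\sqrt t$ and $N_s\le N_t$.

At most $KN_t$ of these rounds are quiet. The other rounds in which arm $i$ is pulled fall into three classes.

- *Paid rounds.* These have $n_i(s)<N_t$, so there are at most $N_t$ of them.
- *Waiting rounds with $m_i(s)<N_s$.* Each increases $m_i$, so there are at most $N_t$ of them.
- *Waiting rounds with $m_i(s)\ge N_s$.* Here $\bar\mu_i(s)>\tilde\mu_i(s)+3\eta_s\ge\hat\mu_i(s)+\eta_s$, so $n_i(s)<B_i(s)/\eta_s$. By (a), there are at most $3N_t+\sqrt2(\lambda+a_i)/\eta_t$ of them.

Summing over the arms gives

$$t/2\le6KN_t+\sqrt2(\lambda K+\sigma)/\eta_t.$$

One of the two terms is at least $t/4$. In the first case $\eta_t\le5\beta_t\sqrt{K/t}$. In the second case $\eta_t\le6\lambda K/t+6\sqrt{K/t}$. Both bounds are at most $\zeta_t$. ∎

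**Proof of Lemma 2.** Fix $z\in(0,\mu]$. The walk with increments $X_h-\mu+z$ has mean step $z$ and steps of at most 1. Let $\xi_1$ be the first time it is at least 1. Up to and including that time it stays below 2, so Wald's identity gives $z\,\mathbb E\min\{\xi_1,n\}\le2$ for all $n$. Thus $\mathbb E\xi_1\le2/z$.

Restarting the walk gives i.i.d. durations $\xi_1,\xi_2,\dots$, and the walk is at least $h$ at time $\xi_1+\dots+\xi_h$.

If $Z>z$, then (8) holds at $z$ for some $n$, because its left side is non-decreasing in $z$. Let $h\ge1$ be the integer part of that left side. The walk stays below $h$ through time $n$, so

$$\xi_1+\dots+\xi_h\ge n+1\ge h/\alpha.$$

Fact 2 gives $\Pr(Z>z)\le2\alpha/z$. This is trivially true for $z>\mu$. Taking limits from the left gives the same bound for $\Pr(Z\ge z)$. ∎

**Proof of Theorem 4(a).** Let $\Delta=\min\{1,(l+1)\sqrt{K\log T/T}\}$, $\delta=\Delta/(l+1)$ and $f(x)=l\min\{x,\delta\}$. Arm 1 always yields 1, and the other arms always yield $1-\Delta$. By induction, arm 1 is always greedy and every paid feedback equals $1-\delta$. Hence, for $i\ge2$,
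$$\bar\mu_i(t)=1-\delta-l\delta/n_i(t)\ge1-\delta-1/n_i(t).$$

Suppose there are fewer than $T/100$ suboptimal pulls, which requires $T>100(K-1)$. The last pull of arm 1 then occurs at some $t>0.99T$ with $n_1(t)\ge T/2$. Some arm $i\ge2$ has $n_i(t)\le T/(50K)$. Since $1/n_i(t)\le\frac12\sqrt{2\log t/n_i(t)}$, the index of arm $i$ exceeds that of arm 1 by at least

$$\sqrt{2\log t}\,\Big(\tfrac12\sqrt{50K/T}-\sqrt{2/T}\Big)-\delta\ \ge\ 2\sqrt{K\log T/T}-\delta>0.$$

This contradicts the selection of arm 1. Hence $R(T)\ge\Delta T/100$. ∎

**Proof of Theorem 4(b).** By Fact 3, it suffices to prove a bound $\Omega(\min\{T,lK\})$ for $l\ge16$. Regret is non-decreasing in the horizon, so we may assume $K\le T\le lK/16$. We show that $\mathbb ER(T)\ge T/48$. In this proof the arms are not ordered by mean.

*The instance.* Arm $K$ always yields $1/2$. An arm $J$, uniform on $\{1,\dots,K-1\}$, is Bernoulli with mean $3/4$. The rest always yield 0.

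Call the process *locked* from the first round with $M_t\ge2T$ onward. An arm $i<K$ is *opened* if its second pull occurs before the lock, and that pull has drift $lx_t$. After the lock, a pull of an unopened arm $i<K$ has drift $\min\{1-r_t,lx_t\}$. All other drifts are zero.

Once the process is locked, some arm has total feedback at least $2T$, so $M_t\ge2$ through round $T$. Unopened arms $i<K$ have ratings of at most 1. Their payments are then at least 1, and their feedback is exactly 1.

*Few arms are opened.* Consider the *null run*, in which arm $J$ also always yields 0. Let $k=\lceil K/4\rceil$, and suppose openings occur at rounds $t_1<\dots<t_{k+2}\le T$. Let $d_h$ be the total number of pulls of the $h$-th opened arm.

That arm has total feedback $lM_{t_h}$, so $M_{t_{h+1}}\ge lM_{t_h}/d_h$. Since $M_{t_1}\ge1/2$ and $\sum_hd_h\le T$, the AM–GM inequality gives

$$M_{t_{k+1}}\ge\tfrac12(lk/T)^k\ge\tfrac12\,4^k\ge2k.$$

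The opening at $t_{k+1}$ then creates a rating of at least $lk\ge4T$. This locks the process before $t_{k+2}$, a contradiction. So at most $k+1\le(K-1)/2$ arms are opened.

*The regret.* With probability $1/4$ the first reward of arm $J$ is 0. In that case the true run has the same actions and feedback as the null run, unless the null run opens $J$. The null run is independent of $J$. It leaves $J$ unopened with probability at least $1/2$, and it pulls $J$ at most $T/(K-1)$ times in expectation. Every pull of another arm costs at least $1/4$. Averaged over $J$, the regret is therefore at least

$$\frac14\cdot\frac14\Big(\frac T2-\frac T{K-1}\Big)\ge\frac T{48},$$

and some fixed $J$ attains this bound. ∎
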